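\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assu}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\vep}{\varepsilon}
\newcommand{\hl}{\hat\lambda}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}

\begin{document}

\title{The Speed of an Adaptive Tikhonov Iteration Measures Its Reconstruction Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ling and Zhang select the Tikhonov parameter by a fixed-point iteration that contains a free constant $\gamma$. We ask what the speed of this iteration says about its result. For generalized eigenvalues $\rho_k\sim Kk^{-\alpha}$, sub-Gaussian noise and $\gamma^2>\gamma_*^2:=\pi K^{1/\alpha}/(\alpha^2\sin(\pi/\alpha))$, the linear convergence factor and the squared relative reconstruction error have the same limit, $\gamma_*^2/\gamma^2$. Under the upper bound $\rho_k\le Kk^{-\alpha}$ alone, the iteration attains the a priori error bounds for every admissible spectrum if and only if $\gamma>\gamma_*$. In that case the reconstruction converges exactly when the convergence factor tends to zero. We also determine how the method fails at and below $\gamma_*$, where its behavior changes at $\alpha=3/2$ and $\alpha=2$, respectively.
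\end{abstract}

\section{Introduction}

Deblurring, tomography and many other reconstruction tasks reduce, after discretization, to a large linear system
\begin{equation}\label{eq:data}
b=Ax^*+e,
\end{equation}
in which $A\in\mathbb R^{n\times n}$ is ill-conditioned and $e$ is random noise of strength $\sigma$. A standard stable approximation of $x^*$ is the weighted Tikhonov solution
\begin{equation}\label{eq:tik}
x_\lambda=\arg\min_{x\in\mathbb R^n}\big\{\|Ax-b\|^2+\lambda\|x\|_W^2\big\},
\end{equation}
where $W$ is symmetric positive definite and $\|x\|_W^2=x^\top Wx$.

For spectra that decay with exponent $\alpha$, Ling and Zhang \cite{LZ} derived the a priori choice $\lambda_*=(\sigma/\|x^*\|_W)^{2\alpha/(\alpha+1)}$. Since $\sigma$ and $\|x^*\|_W$ are unknown, their Algorithm~1 starts from $\lambda_0=n^{-\alpha/(\alpha+1)}$ and iterates
\begin{equation}\label{eq:iter}
\lambda_{j+1}=\Phi(\lambda_j),\qquad
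\Phi(\lambda)^{1+1/\alpha}=\gamma^2\,\frac{\|Ax_\lambda-b\|^2}{n\|x_\lambda\|_W^2}.
\end{equation}
The constant $\gamma>0$ is left to the user. The iterates are monotone and have a limit $\hl\in[0,\infty]$. Write $\hat x=x_{\hl}$. When $0<\hl<\infty$, consider the two numbers
\begin{equation}\label{eq:qe}
q=\Phi'(\hl)=\lim_{j\to\infty}\frac{\lambda_{j+2}-\lambda_{j+1}}{\lambda_{j+1}-\lambda_j},
\qquad
\vep=\frac{\|\hat x-x^*\|_W}{\|\hat x\|_W}.
\end{equation}
(Quotients of differences are considered only for nonconstant sequences.) The user can observe $q$ but not $\vep$. The experiments in \cite{LZ} report fast convergence and small errors as separate findings. We ask whether $q$ and $\vep$ are related, and we show that for power-law spectra $q-\vep^2\to0$.

Iterations of the form \eqref{eq:iter} were used for thin plate splines and inverse source problems in \cite{CTZ,CZZ}, and monotone convergence was proved for a variant in \cite{JQZ}. Related fixed-point rules appear in \cite{Reg,Baz,IJT} and, more recently, in \cite{TA}. To our knowledge, no statistical error bound for the limit of \eqref{eq:iter} has been proved, and neither its convergence factor nor the admissible range of $\gamma$ has been determined.

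Several earlier ideas are close to ours. Vogel \cite{Vog} analyzed the L-curve through its deterministic approximation under white noise, and Kindermann and Raik \cite{KR} used derivatives of the solution norm as error estimators. If the residual is frozen, a fixed point of \eqref{eq:iter} is stationary for a penalty proportional to $\|x\|_W^{2/(\alpha+1)}$. Van de Geer \cite{vdG} obtained rates for such penalties when their constant is large enough. Breakdown below a minimal penalty is known in model selection \cite{BM,AB}. The statistical reading of a convergence factor has a precedent in the EM algorithm, whose rate is the fraction of missing information \cite{DLR}.

We consider a sequence of problems in which $A$, $W$, $x^*$, $\sigma$ and $\lambda_0$ may depend on $n$, while $\gamma$ is fixed. The spectral hypothesis is that of \cite{LZ}.

\begin{assu}\label{A1}
The eigenvalues $\rho_1\ge\dots\ge\rho_n\ge0$ of $A^\top A\psi=\rho W\psi$ satisfy $\rho_k\le Kk^{-\alpha}$, where $K>0$ and $\alpha>1$ do not depend on $n$.
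\end{assu}

We use the sub-Gaussian noise model of \cite{LZ} with equal variances. Remark~\ref{rem:het} treats unequal variances.

\smallskip
({\bf M}) The variables $e_i/\sigma$ are independent, have mean zero and variance one, and are sub-Gaussian with a fixed parameter.
\smallskip

Let $\psi_k$ be $W$-orthonormal eigenvectors, and put
\[
x_k^*=(x^*,\psi_k)_W,\qquad R=\|x^*\|_W,\qquad N=(R/\sigma)^{2/(\alpha+1)}.
\]
Then $\lambda_*=N^{-\alpha}$ and $\lambda_*R^2=\sigma^2N$.

\begin{assu}\label{A2}
As $n\to\infty$, we have $N\to\infty$, $N/n\to0$ and $\liminf\lambda_0/\lambda_*>0$. Moreover, $\sum_{\rho_k\le M\lambda_0}(x_k^*)^2=o(R^2)$ for every fixed $M$.
\end{assu}

The conditions on $N$ and $\lambda_0$ hold for the starting value of \cite{LZ} when $\sigma$ is fixed and $R^2\asymp n$. The last condition says that $x^*$ does not escape to the unresolved modes, and it prescribes no rate. Both assumptions and ({\bf M}) are in force throughout. The letters $c,C$ denote positive constants independent of $n$, and
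\begin{equation}\label{eq:gstar}
\gamma_*^2=\frac{\pi K^{1/\alpha}}{\alpha^2\sin(\pi/\alpha)}.
\end{equation}

Our contributions are the following. First, the limit of \eqref{eq:iter} satisfies the a priori error bounds of \cite{LZ} for all admissible problems if and only if $\gamma>\gamma_*$. Second, in this range $q$ and $\vep$ bound each other explicitly, and for power-law spectra $q$ and $\vep^2$ have the same positive limit. In particular, the method run with the exact decay exponent does not converge in the $W$-norm. Third, for $\rho_k=Kk^{-\alpha}$ we find the limit law of $\hl$ at $\gamma=\gamma_*$. Below $\gamma_*$ we show that a phase of convergence to a spurious parameter exists exactly when $\alpha<2$.

Section~\ref{sec:above} proves the error bounds, and Section~\ref{sec:speed} relates $q$ to $\vep$. Section~\ref{sec:below} treats $\gamma\le\gamma_*$. Section~\ref{sec:num} compares the theory with the computations reported in \cite{LZ}.

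\section{Stochastic convergence of the adaptive method above a critical constant}\label{sec:above}

Choose an orthonormal basis $\{u_k\}$ of $\mathbb R^n$ with $A\psi_k=\sqrt{\rho_k}\,u_k$, and set $\xi_k=(e,u_k)/\sigma$ and $h_k=\rho_k/(\rho_k+\lambda)$. Then
\begin{equation}\label{eq:x}
x_\lambda=\sum_k a_k\psi_k,\qquad a_k=h_kx_k^*+\sigma\lambda^{-1/2}\sqrt{h_k(1-h_k)}\,\xi_k .
\end{equation}
Since $(1-h_k)^2\rho_k\le\lambda/4$, the triangle inequality gives
\begin{equation}\label{eq:out}
\Big|\,\|Ax_\lambda-Ax^*\|-\sigma\Big(\sum_kh_k^2\xi_k^2\Big)^{1/2}\Big|\le\tfrac12\lambda^{1/2}R .
\end{equation}
Define the following functions of $\lambda$:
\[
X=\|x_\lambda\|_W^2,\qquad Y=\sum_k(1-h_k)a_k^2,\qquad D=\|x_\lambda-x^*\|_W^2,
\]
\[
r=\|Ax_\lambda-b\|^2,\qquad G=n\lambda^{1+1/\alpha}X/r .
\]
We begin with the monotonicity of the iteration, which is the standard argument of \cite{IJT,JQZ}.

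\begin{lemma}\label{lem:mono}
Suppose $A^\top b\ne0$. Then
\begin{equation}\label{eq:logder}
\frac{\lambda\Phi'(\lambda)}{\Phi(\lambda)}=\frac{2\alpha}{\alpha+1}\,\frac YX\Big(1+\frac{\lambda X}{r}\Big)>0 .
\end{equation}
If $G(\lambda_0)\ge\gamma^2$, the iterates decrease to the largest root of $G=\gamma^2$ in $(0,\lambda_0]$, or to $0$ if there is none. Otherwise they increase to the smallest root above $\lambda_0$, or to $\infty$ if there is none.
\end{lemma}

\begin{proof}
With $b_k=(b,u_k)$ we have $X=\sum_k\rho_kb_k^2/(\rho_k+\lambda)^2$ and $r=\sum_k\lambda^2b_k^2/(\rho_k+\lambda)^2$. Differentiation gives $\lambda X'=-2Y$ and $r'=2Y$, which proves \eqref{eq:logder}. Thus $\Phi$ is continuous and increasing, so its iterates are monotone and cannot pass a fixed point. Finally, $(\lambda/\Phi(\lambda))^{1+1/\alpha}=G(\lambda)/\gamma^2$.
\end{proof}

The deterministic quantities that describe the iteration are $w=(\lambda_*/\lambda)^{1+1/\alpha}=\sigma^2\lambda^{-1-1/\alpha}/R^2$ and
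\[
T=\sum_kh_k,\qquad P=\lambda^{1/\alpha}\sum_kh_k(1-h_k),\qquad Q=\lambda^{1/\alpha}\sum_kh_k(1-h_k)^2 .
\]
From Assumption~\ref{A1} and $\int_0^\infty(1+s^\alpha)^{-1}ds=\pi/(\alpha\sin(\pi/\alpha))$ we get the first relation below. The second follows by differentiation:
\begin{equation}\label{eq:T}
0\le Q\le P\le\lambda^{1/\alpha}T\le\alpha\gamma_*^2,\qquad -T'=\lambda^{-1-1/\alpha}P .
\end{equation}

\begin{lemma}\label{lem:unif}
Fix $\eta\in(0,1)$ and $M\ge1$. For all large $n$, the following hold simultaneously with probability at least $1-Ce^{-cN}$.
\begin{itemize}
\item[(a)] For $0<\lambda\le M\lambda_0$,
\[
|X/R^2-1-wP|+|D/R^2-wP|+|Y/R^2-wQ|\le\eta(1+w).
\]
\item[(b)] For $0<\lambda\le M\lambda_*$, $\ \big|r/(n\sigma^2)-n^{-1}\sum_k(1-h_k)^2\big|\le\eta$.
\item[(c)] For all $\lambda>0$, $\ r\le4n\sigma^2+\lambda R^2$ and $\big|\sum_kh_k^2(\xi_k^2-1)\big|\le\eta(N+T)$.
\end{itemize}
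\end{lemma}

\begin{proof}
For a small $\tau>0$, consider the event on which, for all $j\le n$,
\begin{equation}\label{eq:event}
\Big|\sum_{k\le j}(\xi_k^2-1)\Big|\le\tau\max(j,N),\qquad
\Big|\sum_{k\le j}x_k^*\xi_k\Big|\le\tau R\sqrt N .
\end{equation}
The first sum is a centered quadratic form in $e/\sigma$ whose matrix is an orthogonal projection of rank $j$. By the Hanson--Wright inequality \cite{RV}, its modulus exceeds $t$ with probability at most $2\exp(-c\min(t^2/j,t))$. Summing over $j$, the first family of inequalities fails with probability at most $Ce^{-cN}$.

The second sum is a sub-Gaussian process in $j$ for a constant multiple of the semi-metric $(\sum_{i<k\le j}(x_k^*)^2)^{1/2}$. The covering numbers of this semi-metric at radius $t$ are at most $1+R^2/t^2$. Dudley's entropy bound (see \cite[Lemma 3.1]{LZ}) therefore gives
\begin{equation}\label{eq:max}
\mathbb P\Big(\max_j\Big|\sum_{k\le j}x_k^*\xi_k\Big|>tR\Big)\le2e^{-ct^2}.
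\end{equation}
Hence \eqref{eq:event} holds with probability at least $1-Ce^{-cN}$.

The sequence $h_k$ is nonincreasing. With $h_{n+1}=0$ we have $\sum_j(h_j-h_{j+1})\max(j,N)\le T+N$. Let $f(0)=0$. Summation by parts on the event \eqref{eq:event} yields, for every $\lambda$,
\begin{equation}\label{eq:abel}
\Big|\sum_kf(h_k)(\xi_k^2-1)\Big|\le\tau\,\mathrm{Lip}(f)(N+T),\qquad
\Big|\sum_kf(h_k)x_k^*\xi_k\Big|\le\tau\,\mathrm{TV}(f)R\sqrt N,
\end{equation}
where $\mathrm{Lip}$ and $\mathrm{TV}$ are the Lipschitz constant and the total variation on $[0,1]$.

Now expand the squares in $X$, $Y$ and $D$ using \eqref{eq:x}, and divide by $R^2$. For $\lambda\le M\lambda_0$ and any $M'$,
\[
\sum_k(1-h_k)(x_k^*)^2\le R^2/M'+\sum_{\rho_k\le M'M\lambda_0}(x_k^*)^2 .
\]
By Assumption~\ref{A2}, the signal terms of $X$, $Y$, $D$ thus tend uniformly to $1$, $0$, $0$. By \eqref{eq:abel} and \eqref{eq:T}, the noise terms differ from $wP$, $wQ$, $wP$ by at most $C\tau(\lambda_*/\lambda+w)$, and the cross terms are at most $C\tau(\lambda_*/\lambda)^{1/2}$. Since $\lambda_*/\lambda\le1+w$, this proves (a) for small $\tau$.

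As in \eqref{eq:out}, $\sqrt r$ differs from $\sigma(\sum_k(1-h_k)^2\xi_k^2)^{1/2}$ by at most $\frac12\lambda^{1/2}R$. By \eqref{eq:event}, and \eqref{eq:abel} with $f(h)=2h-h^2$, we have $|\sum_k(1-h_k)^2(\xi_k^2-1)|\le5\tau n$. This gives the first bound in (c). It also gives (b), because $M\lambda_*R^2=M\sigma^2N=o(n\sigma^2)$. The second bound in (c) is a case of \eqref{eq:abel}.
\end{proof}

Observe that
\begin{equation}\label{eq:Gratio}
G=\frac{X/(R^2w)}{r/(n\sigma^2)} .
\end{equation}
When $\lambda/\lambda_*$ ranges over a compact subset of $(0,\infty)$, we have $T=O(N)=o(n)$. Lemma~\ref{lem:unif} then gives, uniformly on that set,
\begin{equation}\label{eq:G}
r/(n\sigma^2)=1+\op(1),\qquad G=(\lambda/\lambda_*)^{1+1/\alpha}+P+\op(1).
\end{equation}
For large $n$, these remainders are below any fixed $\eta$ with probability at least $1-Ce^{-cN}$.

\begin{lemma}\label{lem:top}
For every $\gamma>0$ there is $M_0\ge1$ such that, for large $n$ and with probability at least $1-Ce^{-cN}$, $G>\gamma^2$ on $[M_0\lambda_*,\max(\lambda_0,M_0\lambda_*)]$. In particular, $\hl<M_0\lambda_*$.
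\end{lemma}

\begin{proof}
On this interval $w\le1$, so Lemma~\ref{lem:unif}(a) with $\eta=1/4$ gives $X\ge R^2/2$. By part (c),
\[
G\ge\min\Big\{\frac1{16w},\frac{n\lambda^{1/\alpha}}4\Big\}\ge\min\Big\{\frac{M_0}{16},\frac n{4N}\Big\}.
\]
Take $M_0>16\gamma^2$ and apply Lemma~\ref{lem:mono}.
\end{proof}

Let $B=(W^{-1/2}A^\top AW^{-1/2})^{1/4}W^{1/2}$ be the operator that defines the weak norm in \cite{LZ}.

\begin{theorem}\label{thm:rate}
Let $\gamma>\gamma_*$. For large $n$, with probability at least $1-Ce^{-cN}$,
\[
c\lambda_*\le\hl\le C\lambda_*,\qquad
\|A\hat x-Ax^*\|\le C\lambda_*^{1/2}\|x^*\|_W,\qquad
\|B(\hat x-x^*)\|\le C\lambda_*^{1/4}\|x^*\|_W .
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:top} bounds $\hl$ from above. For the lower bound, note that Assumption~\ref{A1} does not imply $P\le\gamma_*^2$ pointwise, so we use an average of $P$.

Fix $c_0\le1$ such that $\mu=c_0\lambda_*\le\lambda_0$ for large $n$. Let $\eta=(\gamma^2-\gamma_*^2)/2$ and $\theta\in(0,1)$. If $\hl<\theta\mu$, then $G>\gamma^2$ on $[\theta\mu,\mu]$ by Lemma~\ref{lem:mono}. By \eqref{eq:G}, with the stated probability this forces
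\[
\gamma^2-\eta\le(\lambda/\lambda_*)^{1+1/\alpha}+P(\lambda)\qquad\text{on }[\theta\mu,\mu].
\]
Multiply by $\lambda^{-1-1/\alpha}$ and integrate. By \eqref{eq:T},
\[
\alpha(\gamma^2-\eta)(\theta^{-1/\alpha}-1)\mu^{-1/\alpha}
\le\mu\lambda_*^{-1-1/\alpha}+T(\theta\mu)
\le(1+\alpha\gamma_*^2\theta^{-1/\alpha})\mu^{-1/\alpha}.
\]
Thus $\alpha\eta\theta^{-1/\alpha}\le1+\alpha\gamma^2$, which is false for a sufficiently small fixed $\theta$. Hence $\hl\ge\theta c_0\lambda_*$.

It follows that $T(\hl)\le CN$. The output bound is now a consequence of \eqref{eq:out} and Lemma~\ref{lem:unif}(c). Part (a) of that lemma gives $D(\hl)\le CR^2$, and the last bound follows from $\|Bu\|^2\le\|u\|_W\|Au\|$.
\end{proof}

Theorem~\ref{thm:id}(ii) below shows that the condition $\gamma>\gamma_*$ cannot be weakened, even to $\gamma\ge\gamma_*$.

\section{Convergence factor of the adaptive method and the reconstruction error}\label{sec:speed}

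We first express the slope of $\Phi$ and the error through $P$ and $Q$.

\begin{lemma}\label{lem:slope}
Uniformly for $\lambda/\lambda_*$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{eq:slope}
G\,\frac{\lambda\Phi'}{\Phi}=\frac{2\alpha}{\alpha+1}Q+\op(1),\qquad G\,\frac DX=P+\op(1).
\end{equation}
In particular, if $c\lambda_*\le\hl\le C\lambda_*$ with probability tending to one, then
\begin{equation}\label{eq:qP}
q=\frac{2\alpha}{\alpha+1}\,\frac{Q(\hl)}{\gamma^2}+\op(1),\qquad
\vep^2=\frac{P(\hl)}{\gamma^2}+\op(1).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Gratio}, \eqref{eq:G} and Lemma~\ref{lem:unif}(a), $GY/X=Q+\op(1)$ and $GD/X=P+\op(1)$. Also $\lambda X/r=G\lambda^{-1/\alpha}/n=\Op(N/n)$. Inserting these into \eqref{eq:logder} proves \eqref{eq:slope}. At $\lambda=\hl$ we have $G=\gamma^2$ and $\Phi(\lambda)=\lambda$, which gives \eqref{eq:qP}.
\end{proof}

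\begin{theorem}\label{thm:two}
If $\gamma>\gamma_*$, then
\[
\frac{\alpha+1}{2\alpha}\,q-\op(1)\ \le\ \vep^2\ \le\ \frac{\gamma_*}{\gamma}\Big(\frac{\alpha+1}{2}\,q\Big)^{1/2}+\op(1).
\]
Consequently, $\|\hat x-x^*\|_W/\|x^*\|_W\to0$ in probability if and only if $q\to0$ in probability.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:rate} allows us to use \eqref{eq:qP}. The left inequality follows from $Q\le P$. The right one follows from the Cauchy--Schwarz inequality and \eqref{eq:T}, which give $P^2\le Q\,\lambda^{1/\alpha}T\le\alpha\gamma_*^2Q$.
\end{proof}

\begin{rem}
The constant on the left is sharp, and no linear bound is possible on the right. Take $\rho_1=K$, $x^*=R\psi_1$ and $\lambda_0=\lambda_*$. For fixed $t>0$, let $\rho_k=t\lambda_*$ for $2\le k\le(K/t)^{1/\alpha}N$, and let the other eigenvalues vanish. Then $Q(\hl)/P(\hl)=\hl/(\hl+t\lambda_*)+\op(1)$, and the bounds on $\hl/\lambda_*$ in Theorem~\ref{thm:rate} do not depend on $t$. Hence $q/\vep^2$ is close to $2\alpha/(\alpha+1)$ for small $t$ and close to $0$ for large $t$.
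\end{rem}

Differentiation gives $\lambda P'=(1+1/\alpha)P-2Q$. Therefore \eqref{eq:qP} implies
\[
q-\vep^2=-\frac{\alpha}{(\alpha+1)\gamma^2}\,\hl P'(\hl)+\op(1).
\]
So $q$ and $\vep^2$ agree when $P$ is flat at $\hl$. This is the case for a power law, which is needed only at indices of order $N$.

\begin{theorem}\label{thm:id}
Suppose there is $\kappa\in(0,K]$ such that $k^\alpha\rho_k\to\kappa$ along $k=\lceil sN\rceil$, for every $s>0$. Let $\gamma_\kappa$ be given by \eqref{eq:gstar} with $\kappa$ in place of $K$. The following limits hold in probability.
\begin{itemize}
\item[(i)] If $\gamma>\gamma_\kappa$, then $\hl/\lambda_*\to(\gamma^2-\gamma_\kappa^2)^{\alpha/(\alpha+1)}$ and
\begin{equation}\label{eq:main}
q\to\frac{\gamma_\kappa^2}{\gamma^2},\qquad
\vep^2\to\frac{\gamma_\kappa^2}{\gamma^2},\qquad
\frac{\|\hat x-x^*\|_W^2}{\|x^*\|_W^2}\to\frac{\gamma_\kappa^2}{\gamma^2-\gamma_\kappa^2}.
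\end{equation}
Moreover, let $v_j=\lambda_j^{-1-1/\alpha}$ and fix $M$. Then $(v_{j+2}-v_{j+1})/(v_{j+1}-v_j)\to\gamma_\kappa^2/\gamma^2$, uniformly over those $j$ for which $\lambda_j\le M\lambda_*$.
\item[(ii)] If $\gamma\le\gamma_\kappa$, then $\hl/\lambda_*\to0$ and $\|A\hat x-Ax^*\|/(\lambda_*^{1/2}\|x^*\|_W)\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\lambda=t\lambda_*$, and regard $N^{-1}\sum_k$ as an integral over $s$ with $k=\lceil sN\rceil$. Then $h_k\to(1+ts^\alpha/\kappa)^{-1}$, and $h_k\le\min(1,Ks^{-\alpha}/t)$. Dominated convergence gives, locally uniformly in $t$,
\[
P\to\kappa^{1/\alpha}\int_0^\infty\frac{s^\alpha\,ds}{(1+s^\alpha)^2},\qquad
Q\to\kappa^{1/\alpha}\int_0^\infty\frac{s^{2\alpha}\,ds}{(1+s^\alpha)^3}.
\]
The two integrals are the beta integrals $\alpha^{-1}\mathrm B(j+1/\alpha,1-1/\alpha)$ with $j=1,2$. Hence
\begin{equation}\label{eq:PQ}
P\to\gamma_\kappa^2,\qquad \frac{2\alpha}{\alpha+1}Q\to\gamma_\kappa^2,\qquad
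G(t\lambda_*)=t^{1+1/\alpha}+\gamma_\kappa^2+\op(1),
\end{equation}
where the last relation uses \eqref{eq:G}.

(i) The function $t^{1+1/\alpha}+\gamma_\kappa^2$ is strictly increasing and crosses $\gamma^2$ once. Lemmas~\ref{lem:mono} and~\ref{lem:top} therefore give the limit of $\hl/\lambda_*$. The first two limits in \eqref{eq:main} follow from \eqref{eq:qP} and \eqref{eq:PQ}. The third follows from $D/R^2=wP+\op(1)$, since $w(\hl)\to(\gamma^2-\gamma_\kappa^2)^{-1}$.

In the variable $v=\lambda^{-1-1/\alpha}$, the iteration map has derivative $\gamma^{-2}G\lambda\Phi'/\Phi$. By \eqref{eq:slope} and \eqref{eq:PQ}, this tends to $\gamma_\kappa^2/\gamma^2$ locally uniformly in $t$. If $\lambda_j\le M\lambda_*$, then monotonicity places $\lambda_j/\lambda_*$ and $\lambda_{j+1}/\lambda_*$ in a fixed compact subset of $(0,\infty)$, with probability tending to one. The mean value theorem completes the proof of (i).

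(ii) Fix a small $t>0$. By \eqref{eq:PQ} and Lemma~\ref{lem:top}, with probability tending to one $G>\gamma^2$ on $[t\lambda_*,\lambda_0]$, and hence $\hl<t\lambda_*$. Each $h_k$ decreases in $\lambda$, so Lemma~\ref{lem:unif}(c) and dominated convergence give
\[
\frac1N\sum_kh_k(\hl)^2\xi_k^2\ge\frac1N\sum_kh_k(t\lambda_*)^2\xi_k^2
=\Big(\frac\kappa t\Big)^{1/\alpha}\int_0^\infty\frac{ds}{(1+s^\alpha)^2}+\op(1).
\]
Apply \eqref{eq:out} and let $t\to0$.
\end{proof}

\begin{rem}
For the starting value of \cite{LZ}, fixed $\sigma$ and $R^2\asymp n$, we have $\lambda_0\asymp\lambda_*$. One may then take $j=0$ in part (i). After two solves of \eqref{eq:tik}, the ratio $(v_2-v_1)/(v_1-v_0)$ is a consistent estimate of the final $\vep^2$. It uses neither $\sigma$, $\kappa$ nor $x^*$.
\end{rem}

\begin{rem}\label{rem:het}
Suppose the variances differ. Let $\sigma^2$ be their mean, keep the other parts of ({\bf M}), and assume $\E e_i^2\le\vartheta^2\sigma^2$. Then $s_k=\E\xi_k^2$ satisfies $s_k\le\vartheta^2$ and $\sum_ks_k=n$. Center $\xi_k^2$ at $s_k$ in Lemma~\ref{lem:unif}, and insert the weights $s_k$ in $T$, $P$, $Q$ and the sum in part (b). The same proofs give Theorems~\ref{thm:rate} and~\ref{thm:two} with $\vartheta\gamma_*$ in place of $\gamma_*$.
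\end{rem}

\section{Breakdown of the adaptive method at and below the critical constant}\label{sec:below}

For $\gamma\le\gamma_*$ the iteration can leave the scale $\lambda_*$, and its limit then depends on the smaller eigenvalues. In this section we take $\rho_k=Kk^{-\alpha}$ for all $k\le n$. Put $h(s)=(1+s^\alpha)^{-1}$, $\phi=h(1-h)$, and
\[
I(v)=\int_0^v\phi,\qquad J(v)=\int_0^v(1-h)^2,\qquad g(v)=\frac{vI(v)}{J(v)} .
\]
The function $g$ is positive and continuous, with $g(0+)=\infty$ and $g(\infty)=I_\infty:=I(\infty)=K^{-1/\alpha}\gamma_*^2$. Define $\gamma_{**}\in(0,\gamma_*]$ by $\gamma_{**}^2=K^{1/\alpha}\inf g$.

\begin{lemma}\label{lem:g}
We have $\gamma_{**}<\gamma_*$ if and only if $\alpha<2$.
\end{lemma}

\begin{proof}
Let $F(v)=vI(v)-I_\infty J(v)$, which has the sign of $g-I_\infty$. Its derivative $F'=I+v\phi-I_\infty(1-h)^2$ vanishes at $0$ and at $\infty$. Using $vh'=-\alpha\phi$, we find
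\[
F''=\phi h\,\big[\alpha+2-(\alpha-2)v^\alpha-2\alpha I_\infty v^{\alpha-1}\big].
\]
If $\alpha\ge2$, the bracket decreases strictly from $\alpha+2$ to $-\infty$. Then $F'$ first increases and afterwards decreases to $0$. So $F'>0$, and $F>0$ because $F(0)=0$. If $\alpha<2$, then $F''\sim(2-\alpha)v^{-\alpha}$ as $v\to\infty$. Thus $F'\sim-\frac{2-\alpha}{\alpha-1}v^{1-\alpha}$ and $F\to-\infty$.
\end{proof}

\begin{theorem}\label{thm:sub}
Let $\gamma<\gamma_*$. With probability tending to one, $\|A\hat x-Ax^*\|^2\ge cn\sigma^2$, and
\begin{itemize}
\item[(i)] $\hl=0$ if $\gamma<\gamma_{**}$, which covers every $\gamma<\gamma_*$ when $\alpha\ge2$;
\item[(ii)] $cn^{-\alpha}\le\hl\le Cn^{-\alpha}$ if $\gamma_{**}<\gamma<\gamma_*$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $v=n(\lambda/K)^{1/\alpha}$, so that $h_k=h(kv/n)$. With $b_k=(b,u_k)$,
\[
\frac{\lambda X}{r}=\frac{\sum_kh_k(1-h_k)b_k^2}{\sum_k(1-h_k)^2b_k^2}\ge\frac{\rho_n}\lambda=v^{-\alpha}.
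\]
Hence $G\ge K^{1/\alpha}v^{1-\alpha}>\gamma^2$ for $v\le v_0$, where $v_0>0$ is a small constant.

Riemann sums give $P=K^{1/\alpha}I(v)+O(v/n)$ and $n^{-1}\sum_k(1-h_k)^2=J(v)/v+O(1/n)$. For $v\ge v_0$ and $\lambda\le M_0\lambda_*$, the ratio $J(v)/v$ is bounded below and $v/n=O(1/N)$. By \eqref{eq:Gratio} and Lemma~\ref{lem:unif}, uniformly in this range,
\[
G=K^{1/\alpha}g(v)+\frac{v}{wJ(v)}+\op(1).
\]
The middle term is nonnegative, and it tends to zero when $v$ is bounded.

If $\gamma<\gamma_{**}$, these estimates and Lemma~\ref{lem:top} show that $G>\gamma^2$ on $(0,\lambda_0]$, which proves (i). For any $\gamma<\gamma_*$ there is $v_1$ with $K^{1/\alpha}\inf_{v\ge v_1}g>\gamma^2$, and so $\hl\le Cn^{-\alpha}$. If $\gamma>\gamma_{**}$, there is also a fixed $v$ with $K^{1/\alpha}g(v)<\gamma^2$. The iterates cannot pass the corresponding $\lambda$, which proves (ii).

Finally, $\hl\le Cn^{-\alpha}$ implies $h_k\ge c$ for all $k$, and $\hl R^2\le C\sigma^2n(N/n)^{\alpha+1}=o(n\sigma^2)$. The error bound follows from \eqref{eq:out} and \eqref{eq:event}.
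\end{proof}

In case (ii) the iteration settles at a positive parameter, although the output error is of the same order as without regularization. Convergence of the iterates alone is therefore no evidence of success.

At $\gamma=\gamma_*$ the leading terms cancel, and the next terms decide the limit. Let $\mathcal W$ be a standard Brownian motion, and define
\[
Z(u)=\sqrt2\int_0^\infty\phi(s/u)\,d\mathcal W(s),\qquad
\beta=\min\Big\{\frac12,\frac2{2\alpha+1}\Big\}.
\]

\begin{theorem}\label{thm:crit}
Let $\gamma=\gamma_*$, let the noise be Gaussian, and suppose $KR^2/(n\sigma^2)\to S\in(0,\infty)$. Let $U$ be the first zero on $(0,\infty)$ of
\[
H(u)=Su^{-\alpha}+\mathbf 1_{\{\alpha\ge3/2\}}Z(u)-\mathbf 1_{\{\alpha\le3/2\}}\frac{u^\alpha}{\alpha-1}.
\]
Then $0<U<\infty$ almost surely, and in distribution
\[
n^{-\beta}(K/\hl)^{1/\alpha}\to U,\qquad
\frac{\|A\hat x-Ax^*\|^2}{\sigma^2n^\beta}\to(\alpha-1)I_\infty U .
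\]
\end{theorem}

\begin{proof}
Put $d=(K/\lambda)^{1/\alpha}$ and $L=\lambda R^2/\sigma^2=(S+o(1))nd^{-\alpha}$. The function
\[
\Delta(d)=\lambda X/\sigma^2-I_\infty\,d\,r/(n\sigma^2)
\]
has the sign of $G-\gamma_*^2$. By Lemma~\ref{lem:top}, it suffices to study $d\ge c_1N$ for a small constant $c_1$. Fix $M$ and consider $c_1N\le d\le Mn^\beta$. In this range $d\le M\sqrt n$, $L\le CN$, and $L\to\infty$ uniformly.

By \eqref{eq:x}, \eqref{eq:max} and summation by parts, uniformly in $d$,
\[
\lambda X/\sigma^2=L(1+o(1))+\Op(\sqrt L)+\sum_{k\le n}\phi(k/d)\xi_k^2 .
\]
Next, $\sum_k\xi_k^2=n+\Op(\sqrt n)$, and $\sum_k(2h_k-h_k^2)\xi_k^2=\Op(d)$ by \eqref{eq:abel}. The signal changes $\sqrt r/\sigma$ by at most $\sqrt L/2$. Hence $r/(n\sigma^2)=1+\Op(\sqrt{L/n})$. Finally,
\[
\sum_{k\le n}\phi(k/d)=dI(n/d)+O(1)=dI_\infty-(1+o(1))\frac{d^\alpha n^{1-\alpha}}{\alpha-1}+O(1).
\]
Set $d=un^\beta$ and $Z_n(u)=n^{-\beta/2}\sum_{k\le n}\phi(k/d)(\xi_k^2-1)$. Combining the three expansions gives, uniformly in the range considered,
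\begin{equation}\label{eq:Delta}
n^{\alpha\beta-1}\Delta=(S+\op(1))u^{-\alpha}+n^{(\alpha+1/2)\beta-1}Z_n(u)
-(1+o(1))\,n^{\alpha(2\beta-1)}\frac{u^\alpha}{\alpha-1}.
\end{equation}
Both exponents of $n$ on the right are nonpositive. The first vanishes exactly when $\alpha\ge3/2$, and the second exactly when $\alpha\le3/2$.

The $\xi_k$ are independent standard Gaussians, and $|s\phi'(s)|\le\alpha\phi(s)$. Therefore $\E Z_n(u)^2+\E(uZ_n'(u))^2\le Cu$ whenever $d\ge1$. The one-dimensional Sobolev inequality shows that $Z_n$ is tight in the uniform topology on compact subintervals of $(0,\infty)$, and that $\E\sup_{[u,2u]}Z_n^2\le Cu$. Lindeberg's theorem identifies the finite-dimensional limits as those of $Z$. Thus \eqref{eq:Delta} converges in distribution to $H$ on every such interval.

Summing over dyadic intervals gives, for $0<\theta\le1$,
\[
\E\sup_{c_1Nn^{-\beta}\le u\le\theta}u^\alpha|Z_n(u)|\le C\theta^{\alpha+1/2}.
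\]
By \eqref{eq:Delta}, the probability that $\Delta$ fails to be positive on $[c_1N,\theta n^\beta]$ is therefore at most $C\theta^{\alpha+1/2}+o(1)$. The same estimate for $Z$ shows that $U>0$.

For $\alpha<3/2$, $H$ is deterministic and has one simple zero. For $\alpha\ge3/2$, $u^{-1/2}Z(u)$ is a nondegenerate stationary Gaussian process in $\log u$ whose correlation tends to zero. It is ergodic, so it falls below $-1$ at arbitrarily large $u$, and $U<\infty$. We now use Bulinskaya's lemma \cite[Chapter 1]{AW}: a process with $C^1$ paths and locally bounded one-dimensional densities almost surely has no zero at which its derivative also vanishes. The process $H$ satisfies these conditions, so it changes sign at $U$. The first zero is thus almost surely a continuous functional at $H$, and Lemma~\ref{lem:mono} gives the first limit.

At $\lambda=\hl$ we have $N=\op(d)$ and $L=\op(d)$, since $\beta>1/(\alpha+1)$. The second limit follows from \eqref{eq:out}, Lemma~\ref{lem:unif}(c) and $\int_0^\infty h^2=(\alpha-1)I_\infty$.
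\end{proof}

\begin{rem}
For fixed $\sigma$, $R^2\asymp n$ and Gaussian noise, the mean squared output error $n^{-1}\|A\hat x-Ax^*\|^2$ thus has order $n^{-\alpha/(\alpha+1)}$ above $\gamma_*$, order $n^{\beta-1}$ at $\gamma_*$, and order one below it. The normalized critical limit is random when $\alpha\ge3/2$. When $\alpha<3/2$ it is deterministic, with $U=((\alpha-1)S)^{1/(2\alpha)}$.
\end{rem}

\section{Comparison with numerical results}\label{sec:num}

We report no new simulations. Instead we evaluate the theory for Example 5.1 of \cite{LZ}, where $W=I$ and
\[
A=\frac1n\Big(\Gamma\Big(\frac{j}{n},\frac{2i-1}{2n}\Big)\Big)_{0\le j<n,\ 1\le i\le n},\qquad \Gamma(t,s)=\min(t,s)-ts .
\]
The vector $x^*$ samples $-6t^2(1-t)(2-8t+7t^2)$ at the midpoints, so $R^2/n\to8/385$. The noise strength is $\sigma=\delta\|Ax^*\|/\sqrt n$.

The vector $y=Ax$, extended by $y_n=0$, satisfies $y_0=0$ and $2y_j-y_{j-1}-y_{j+1}=(x_j+x_{j+1})/(2n^2)$. With $\theta_k=k\pi/(2n)$, the singular vectors are therefore $(\sin(2i-1)\theta_k)_i$ and $(\sin2j\theta_k)_j$ for $k<n$, and
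\[
\rho_k=(\pi k)^{-4}\Big(\frac{\theta_k^2\cos\theta_k}{\sin^2\theta_k}\Big)^2\le(\pi k)^{-4},\qquad 1\le k\le n .
\]
Assumption~\ref{A1} and the hypothesis of Theorem~\ref{thm:id} hold with $\alpha=4$ and $\kappa=K=\pi^{-4}$. Assumption~\ref{A2} holds for fixed $\delta$ by Parseval's identity, because each normalized sine coefficient of $x^*$ converges.

Here $\gamma_*^2=\sqrt2/16$. With $\gamma=1$, Theorem~\ref{thm:id} gives
\[
q\to0.088\ldots,\qquad \frac{\|\hat x-x^*\|}{\|x^*\|}\to0.311\ldots\qquad\text{for every fixed }\delta>0 .
\]
The relative errors in Table~1 of \cite{LZ} are much smaller, between $0.02$ and $0.09$. The reported parameters suggest the reason. They agree closely with $\gamma=1$ and the exponent $2$ in \eqref{eq:iter}, as the following rows show.

\begin{center}
\begin{tabular}{ccccc}
\toprule
$\delta$ & $n$ & $\hl$ reported in \cite{LZ} & predicted, exponent 4 & predicted, exponent 2\\
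\midrule
$0.1$ & $2000$ & $3.19\times10^{-6}$ & $2.2\times10^{-7}$ & $3.06\times10^{-6}$\\
$0.01$ & $5000$ & $7.61\times10^{-8}$ & $2.7\times10^{-9}$ & $7.70\times10^{-8}$\\
$0.001$ & $10000$ & $2.21\times10^{-9}$ & $3.9\times10^{-11}$ & $2.25\times10^{-9}$\\
\bottomrule
\end{tabular}
\end{center}

The predictions are the asymptotic values for $\gamma=1$. The identification of the exponent is our inference from the published numbers. The exponent $2$ is also admissible in Assumption~\ref{A1}, with $\gamma_*^2=1/(4\pi)<1$, and for it $P(\hl)=O(\hl^{1/4})\to0$. Then \eqref{eq:G} and \eqref{eq:qP} give $\hl/\lambda_*\to1$, $q\to0$ and $\vep\to0$. For this operator the reconstruction converges when the iteration uses the exponent $2$, and it stalls at a relative error of about $31\%$ when the iteration uses the exact exponent $4$.

\begin{thebibliography}{99}
\bibitem{AB} S. Arlot and F. Bach, Data-driven calibration of linear estimators with minimal penalties, arXiv:0909.1884.
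\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{Baz} F. S. V. Baz\'an, Fixed-point iterations in determining the Tikhonov regularization parameter, \emph{Inverse Problems} 24 (2008), 035001.
\bibitem{BM} L. Birg\'e and P. Massart, Minimal penalties for Gaussian model selection, \emph{Probab. Theory Related Fields} 138 (2007), 33--73.
\bibitem{CTZ} Z. Chen, R. Tuo and W. Zhang, Stochastic convergence of a nonconforming finite element method for the thin plate spline smoother for observational data, \emph{SIAM J. Numer. Anal.} 56 (2018), 635--659.
\bibitem{CZZ} Z. Chen, W. Zhang and J. Zou, Stochastic convergence of regularized solutions and their finite element approximations to inverse source problems, \emph{SIAM J. Numer. Anal.} 60 (2022), 751--780.
\bibitem{DLR} A. P. Dempster, N. M. Laird and D. B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, \emph{J. Roy. Statist. Soc. B} 39 (1977), 1--38.
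\bibitem{IJT} K. Ito, B. Jin and T. Takeuchi, A regularization parameter for nonsmooth Tikhonov regularization, \emph{SIAM J. Sci. Comput.} 33 (2011), 1415--1438.
\bibitem{JQZ} B. Jin, Q. Quan and W. Zhang, Stochastic convergence analysis of inverse potential problem, preprint, 2024.
\bibitem{KR} S. Kindermann and K. Raik, A simplified L-curve method as error estimator, \emph{Electron. Trans. Numer. Anal.} 53 (2020), 217--238.
\bibitem{LZ} D.-P. Ling and W. Zhang, Stochastic convergence analysis for large-scale linear discrete ill-posed problems, arXiv:2605.18259.
\bibitem{Reg} T. Regi\'nska, A regularization parameter in discrete ill-posed problems, \emph{SIAM J. Sci. Comput.} 17 (1996), 740--749.
\bibitem{RV} M. Rudelson and R. Vershynin, Hanson--Wright inequality and sub-Gaussian concentration, \emph{Electron. Commun. Probab.} 18 (2013), no. 82.
\bibitem{TA} J. Timmermans and S. A. Alvarez, Optimal ridge regularization revisited, arXiv:2605.28679.
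\bibitem{vdG} S. van de Geer, Least squares estimation with complexity penalties, \emph{Math. Methods Statist.} 10 (2001), 355--374.
\bibitem{Vog} C. R. Vogel, Non-convergence of the L-curve regularization parameter selection method, \emph{Inverse Problems} 12 (1996), 535--547.
\end{thebibliography}

\end{document}
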